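# Minimax Inference without Intertemporal Overlap, with Applications to Short-Term Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semiparametric double reinforcement learning restricts the $Q$-function so that long-term causal inference depends less on intertemporal overlap. Its theory, however, is developed in a model with a bounded occupancy ratio. We determine what a restriction achieves when no overlap is assumed. For every convex class of $Q$-functions, every design and every linear functional, we construct a finite-sample confidence interval that is valid under arbitrary dynamics. Its length is bounded by an explicit modulus of continuity. On connected state spaces, and for one-step data with bounded values, the same modulus is a minimax lower bound. For short experiments the two bounds differ by a factor of order $\sqrt{\log n}$, whatever the dimension or entropy of the class, and this factor cannot be removed. Three consequences follow. No infinite-dimensional restriction with an intercept permits root-$n$ inference uniformly over dynamics. An additive model in $p$ variables, observed for $T$ periods at discount factor $\gamma$, has effective dimension $\lceil\gamma^Tp\rceil$. Up to a logarithm, a constant treatment contrast is worth no more than doubling the duration of a short experiment.

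***Keywords—*** off-policy evaluation; long-term causal inference; intertemporal overlap; minimax risk; modulus of continuity; honest confidence intervals

## 1 Introduction

### 1.1 Motivation

An experiment lasting a few weeks is often used to decide whether to deploy a treatment indefinitely. Tran et al. (2023) cast this problem as policy evaluation in a Markov decision process, where double reinforcement learning (DRL) gives efficient inference (Kallus and Uehara, 2022). The method needs *intertemporal overlap*: the experiment must cover the states that sustained treatment eventually produces. The investigator controls treatment assignment but has no such control over these states.

Van der Laan et al. (2025) respond by restricting the $Q$-function while leaving the reward and transition laws unmodeled. They derive the efficiency bound under such a restriction and construct estimators that attain it. Their theory assumes that one-step transitions are dominated by the data distribution, their Condition C1(ii). A lemma in their appendix shows that the occupancy ratio is uniformly bounded in the resulting model. They also assume a bounded inverse for the restricted Bellman operator, and a product-rate condition involving a Riesz representer that depends on the transitions.

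This leaves the motivating question open. *If a restriction on the $Q$-function is the only structural assumption, how accurately can a short experiment determine a long-term effect?*

### 1.2 Contributions

Let $H$ be a convex class of $Q$-functions and $\psi$ a linear functional. Suppose that $n$ units start at states $s_1,\dots,s_n$ and are followed for $T$ periods. For a single arm, the answer is governed by

$$
\omega(\delta)=\sup\Big\{\psi(h):\ h\in H-H,\ \ \sum_{i=1}^n\operatorname{dist}\big(h(s_i),\ \gamma^T[\inf h,\sup h]\big)^2\le\delta^2\Big\}.
$$

This quantity does not involve the dynamics and is known before the experiment starts.

1. **A minimax characterization for convex restrictions.** The minimax error lies between the values of $\omega$ at the noise level and at $\sqrt{\log n}$ times the noise level, up to constants (Theorem 1). The result is nonasymptotic. The class may be infinite-dimensional and need not be totally bounded. The logarithm is necessary (Theorem 2).

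2. **Inference without nuisance estimation.** The upper bound is attained by testing Bellman residuals against $n^2$ instruments, one for each ordered pair of observed terminal states. Each instrument comes from convex programming. The method needs no overlap, Bellman completeness, well-posedness or entropy condition.

3. **The value of common restrictions.** Infinite-dimensional restrictions do not restore root-$n$ inference (Theorem 3). The minimax exponent of an additive model is a step function of the duration (Theorem 4). In short experiments, a partially linear contrast buys no more than a doubling of the duration, up to a logarithm (Theorem 5).

Sections 2 and 3 introduce the model and the modulus. Section 4 constructs the interval, Section 5 states its optimality, and Section 6 studies particular restrictions. Proofs are in the appendices.

### 1.3 Related work

**Off-policy evaluation under realizability.** Existing guarantees are typically expressed through a property of the unknown dynamics. Examples are transition domination (Xie and Jiang, 2021), aggregated concentrability (Jia et al., 2024), feature-dynamics coverage (Amortila et al., 2026), and coercivity or an estimable occupancy ratio (van der Laan et al., 2026). Chen and Qi (2022) obtain nonparametric rates under overlap, and Mehrabi and Wager (2024) allow heavy-tailed occupancy ratios.

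Confidence sets defined by tested Bellman residuals appear in Feng et al. (2021) and Zanette and Wainwright (2022). Our set has that form, with a new choice of test functions. Li and Jiang (2026) give a data-dependent bound with no complexity term for finite-horizon problems. Their data span the whole horizon, and their weights use only trajectory prefixes. Our data stop before the horizon, and our instruments depend on terminal states.

**Lower bounds.** Amortila et al. (2020) and Zanette (2021) show that adversarial successor states can cancel the information in linear features. Zanette's construction on the Euclidean ball, where only a spherical cap is informative, is the closest precursor of our lower bound. We apply that mechanism to general classes and multi-period data. Our upper bound shows that it is, up to a logarithm, the only obstruction.

**Linear functionals over convex classes.** With a known observation operator, the minimax error is determined by a modulus of continuity (Donoho, 1994). Armstrong and Kolesár (2021) use this theory for static treatment effects without overlap. Here the operator is unknown, and each design point may be observed only once. We borrow two further ideas. Unions of convex sets can be treated piece by piece at logarithmic cost (Cai and Low, 2004; Juditsky and Nemirovski, 2020). A quantity determined by a few observations can be controlled by a union bound over their indices, as in sample compression (Littlestone and Warmuth, 1986).

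## 2 Problem setup

### 2.1 Data structure and Markov decision model

The state space is a disjoint union of $m$ *arms* $\mathcal S_1,\dots,\mathcal S_m$, and a unit never leaves its arm. An A/B test has $m=2$, and ordinary off-policy evaluation has $m=1$. A time-homogeneous kernel $P$ gives the law of the reward and next state $(Y,S')$ at each state–action pair $x=(s,a)$. Fix a policy $\pi$ and a discount factor $\gamma\in(0,1)$, and write $Vq(s)=\int q(s,a)\,\pi(da\mid s)$.

Unit $i\le n$ starts at $X_{i,0}=x_i=(s_i,a_i)$ in arm $d_i$, and every arm contains a unit. We condition on this design. Units evolve independently, and we observe $(X_{i,t},Y_{i,t},S_{i,t+1})$ for $0\le t<T$. Two sampling schemes are covered:

- *One-step data:* $T=1$, and both $\pi$ and the pairs $x_i$ are arbitrary.
- *Sustained experiment:* $T\ge2$, the policy is deterministic, and all actions, including $a_i$, follow it.

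Let $H$ be a nonempty convex set of bounded functions of $x$, and let $\sigma>0$ be known. The model $\mathcal P(H)$ contains every kernel $P$ for which some $q_P\in H$ satisfies

$$
E_P\big(e^{\lambda\Delta}\mid X=x\big)\le e^{\lambda^2\sigma^2/2}\quad\text{for all }x\text{ and }\lambda\in\mathbb R,
\qquad \Delta=Y+\gamma Vq_P(S')-q_P(X). \tag{1}
$$

This implies $E_P(\Delta\mid X)=0$, so $q_P$ is the $Q$-function of $\pi$. Nothing else is assumed about $P$. We take the optimizations below to be measurable in the data. They are universally measurable when the spaces are standard Borel and $H$ has a Borel parametrization.

### 2.2 Inferential objective

The target is $\psi(q_P)$, where $\psi$ is a known linear functional that may depend on the design. The policy value of the enrolled population is $\psi(q)=n^{-1}\sum_iVq(s_i)$, and a long-term treatment effect is a difference of two such averages. For $\alpha\in(0,1/2)$, the minimax error is

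$$
R_\alpha=\inf\Big\{t\ge 0:\ \text{some estimator }\widehat\psi\text{ has }\sup_{P\in\mathcal P(H)}P\big(|\widehat\psi-\psi(q_P)|>t\big)\le\alpha\Big\}.
$$

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{osc}f=\sup f-\inf f$, and $\zeta_\alpha$ for the upper $\alpha$-quantile of $N(0,1)$. Set

$$
\rho=\gamma^T,\qquad \sigma_T^2=\sigma^2\sum_{t<T}\gamma^{2t},\qquad 
\chi=\frac{T\sum_{t<T}\gamma^{2t}}{\big(\sum_{t<T}\gamma^t\big)^2}.
$$

With $y=\frac12\log(1/\rho)$, we have $1\le\chi=T\tanh(y/T)\coth y\le y\coth y\le1+y$. Thus $\chi=1$ for one-step data. We call an experiment *short* if $\rho\ge1/e$, that is, if it lasts at most one effective horizon. In that case $\chi<1.09$.

## 3 What an experiment reveals without overlap

Let $h\in H-H$ be the difference of two candidate $Q$-functions. The discounted rewards that they predict for unit $i$ differ in mean by $h(x_i)-\rho E\{Vh(S_{i,T})\}$. Unrestricted dynamics can place the expectation essentially anywhere in

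$$
I_{d_i}(h),\qquad\text{where}\quad I_d(h)=\Big[\inf_{\mathcal S_d}Vh,\ \sup_{\mathcal S_d}Vh\Big].
$$

So only the part of $h(x_i)$ outside the shrunken range $\rho I_{d_i}(h)$ is certain to be visible. Define

$$
D(h)^2=\sum_{i=1}^n\operatorname{dist}\big(h(x_i),\rho I_{d_i}(h)\big)^2,
\qquad
\omega(\delta)=\sup\{\psi(h):h\in H-H,\ D(h)\le\delta\}. \tag{2}
$$

The set $H-H$ is convex and symmetric, and $D(\lambda h)=|\lambda|D(h)$. Hence

$$
\omega(\lambda\delta)\le\lambda\,\omega(\delta),\qquad\lambda\ge1. \tag{3}
$$

At $\rho=0$, (2) is Donoho's modulus for regression. For $\rho>0$ the constraint $D(h)\le\delta$ need not be convex. To see this, let $g\ge0$ be a bump of height one that vanishes on the design. Then $D(g+\rho/(1-\rho))=0$. Averaging two such functions with disjoint bumps halves the height and makes $D$ positive.

**Example 1 (Constant contrast).** Take states $(s,d)$ with $d\in\{0,1\}$ and one action. Let $q(s,d)=f(s)+d\tau$ and $\psi(q)=\tau$.

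If $f$ is known and $n_1$ units are treated, then $\omega(\delta)=\delta/\{(1-\rho)\sqrt{n_1}\}$. For $T=1$, $\omega(\sigma)^2$ is the homoskedastic variance bound in Example 4 of van der Laan et al. (2025).

If $f$ is unrestricted, take $g$ as above. Every multiple of $h(s,d)=g(s)+d\rho/(1-\rho)$ has $D(h)=0$, so $\omega(0)=\infty$.

## 4 Inference with anchored instruments

The nonconvexity arises because the extremes of $Vh$ can occur anywhere. Once their locations are fixed, the problem is convex. Moreover, only the extremes over the *observed* terminal states matter, and there are few candidates for those.

Set

$$
\delta_\alpha=9\sigma_T\sqrt{m\log(4n/\alpha)}.
$$

An *anchor* is a tuple $z=(z_d^-,z_d^+)_{d\le m}$ with $z_d^\pm\in\mathcal S_d$. It determines the convex set

$$
K_z=\Big\{(h,e)\in(H-H)\times\mathbb R^n:\ \rho Vh(z_{d_i}^-)\le h(x_i)-e_i\le\rho Vh(z_{d_i}^+)\ \text{ for all }i\Big\}.
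$$

Define

$$
\omega_z=\sup\{\psi(h):(h,e)\in K_z,\ \|e\|\le\delta_\alpha\},
$$

$$
E_z=\{e:\ (h,e)\in K_z\text{ for some }h\text{ with }\psi(h)>\omega_z\}.
$$

The set $E_z$ is convex, and all its elements have norm greater than $\delta_\alpha$. The *instrument* $u_z$ is the unit vector pointing to the element of least norm in the closure of $E_z$. If $E_z$ is empty, set $u_z=0$.

The $T$-step residual of a candidate $q$ is the vector $\xi(q)$ with entries

$$
\xi_i(q)=\sum_{t<T}\gamma^tY_{i,t}+\rho Vq(S_{i,T})-q(x_i).
$$

Let $\widehat Z$ contain the anchors in which each $z_d^\pm$ is the terminal state of a unit in arm $d$. There are at most $n^{2m}$ of them. The confidence set and interval are

$$
\widehat H=\Big\{q\in H:\ |\langle u_z,\xi(q)\rangle|\le\tfrac49\delta_\alpha\ \text{ for all }z\in\widehat Z\Big\},
\qquad
\widehat C=\psi(\widehat H). \tag{4}
$$

Each $\omega_z$ is the value of a convex program. Replacing $\psi(h)>\omega_z$ by $\psi(h)\ge\omega_z+\varepsilon$ makes the computation of $u_z$ a convex program as well, and adds at most $\varepsilon$ to the length bound below. The endpoints of $\widehat C$ require two more programs. The nonconvex quantity $\omega$ is never computed.

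## 5 Minimax theory

### 5.1 Characterization of the minimax error

The upper bound needs no further conditions. The lower bound needs either one of the following.

- **(C1)** *(Connected states.)* Each $\mathcal S_d$ is a connected metric space with more than one point, and $Vq$ is continuous on it for every $q\in H$.
- **(C2)** *(Bounded values.)* $T=1$, and $Vq$ has oscillation at most $\sigma$ on each arm for every $q\in H$.

Condition (C2) allows any state space. It corresponds to the usual practice of using a bound on the values as the noise scale.

**Theorem 1 (Minimax error without overlap).** *Let $H$ be convex, and let the design and $\psi$ be arbitrary.*

*(i) For every $P\in\mathcal P(H)$, the interval $\widehat C$ contains $\psi(q_P)$ with probability at least $1-\alpha$. For every data set, its length is at most $\max_{z\in\widehat Z}\omega_z\le\omega(\delta_\alpha)$.*

*(ii) Under (C1) or (C2),*

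$$
\frac12\,\omega\Big(\frac{\zeta_\alpha\sigma_T}{\sqrt\chi}\Big)\ \le\ R_\alpha\ \le\ \frac12\,\omega\Big(9\sigma_T\sqrt{m\log(4n/\alpha)}\Big). \tag{5}
$$

By (3), the two sides of (5) differ by a factor of at most $9\zeta_\alpha^{-1}\sqrt{m\chi\log(4n/\alpha)}$. This factor does not depend on $H$, $\psi$ or the design. For one-step data or a short experiment with $m\le2$, it is of order $\sqrt{\log n}$ at fixed $\alpha$, and it is bounded by a universal constant when $\alpha\le1/(4n)$.

The lower bound compares two kernels with the same transition law. Revealing the transitions to the analyst therefore improves the worst-case error by at most the same factor.

The modulus is also a worst-case efficiency bound. Let $H$ be linear, and write $\mathcal T_Ph(x)=h(x)-\gamma E_P\{Vh(S')\mid X=x\}$. With homoskedastic residuals, the design-conditional form of the restricted-model variance bound of van der Laan et al. (2025) is

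$$
B(P)=\sigma^2\sup_{h\in H}\frac{\psi(h)^2}{\sum_i\sum_{t<T}E_P\{\mathcal T_Ph(X_{i,t})^2\}},\qquad 0/0:=0.
$$

**Proposition 1 (Worst-case efficiency bound).** *If $H$ is linear and (C1) holds, then*

$$
\omega(\sigma_T)^2/\chi\ \le\ \sup_{P\in\mathcal P(H)}B(P)\ \le\ \omega(\sigma_T)^2.
$$

Theorem 1 thus attains the worst-case efficiency bound, up to a logarithm, at every sample size and with no nuisance remainder.

### 5.2 The logarithmic factor is necessary

In Gaussian regression the modulus at the noise level determines the error up to a constant. Here it does not.

**Theorem 2 (Sharpness).** *For every $n\ge16$ there is a problem with $m=T=1$, a linear class $H$ satisfying (C1), and $\psi$ the policy value, such that $0<\omega(\sigma)<\infty$ and, for all $\alpha\le1/4$,*

$$
R_\alpha\ge\tfrac1{20}\sqrt{\log n}\ \omega(\sigma).
$$

In this example, a state that repeats by chance with a large reward cannot be distinguished from an absorbing state that always pays that reward.

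### 5.3 Approximate restrictions, model selection and favorable dynamics

If $q_P$ is only known to lie within $\varepsilon$ of $H$ in supremum norm, Theorem 1(i) applies to the convex class $H+\{g:\|g\|_\infty\le\varepsilon\}$. The interval then covers the original causal target, with no projection.

For point estimation, the restriction can also be selected from the data. Given convex classes $H_1\subset\dots\subset H_M$, construct the instruments for each class at level $\alpha/M$. Let $\widehat q$ satisfy the inequalities in (4) for all these instruments, and choose it from the smallest class in which this is possible.

**Corollary 1 (Adaptation).** *If $P\in\mathcal P(H_j)$, then with probability at least $1-\alpha$,*

$$
|\psi(\widehat q)-\psi(q_P)|\le\omega_{H_j}(\delta_{\alpha/M}).
$$

The interval can also exploit overlap when it is present. Let $w\in\mathbb R^n$ be nonzero weights constructed from the design and independent data, such as estimated DRL weights. Adding $w/\|w\|$ to the instruments preserves Theorem 1(i). The length is then also at most

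$$
\sup_{h\in H-H}\Big[\psi(h)-\sum_iw_i\{h(x_i)-\rho Vh(S_{i,T})\}\Big]+\delta_\alpha\|w\|. \tag{6}
$$

This bound is small whenever moderate weights balance the Bellman moments.

## 6 Consequences for semiparametric restrictions

In this section each state has one action, so $q=Vq$ is a function of the state. We hold $\gamma$, $T$, $\sigma$ and $\alpha$ fixed. In Sections 6.1 and 6.2, $m=1$ and $\psi(q)=n^{-1}\sum_iq(s_i)$.

### 6.1 Infinite-dimensional restrictions

**Theorem 3 (No uniform root-$n$ inference).** *Assume (C1). Suppose that $H-H$ contains a nonzero constant and spans an infinite-dimensional space. If $s_1,s_2,\dots$ are i.i.d. from any law, then $\sqrt n\,R_\alpha\to\infty$ almost surely.*

The result covers classes of analytic functions and designs with full support. An infinite-dimensional restriction can give consistent estimation without overlap, as the next theorem shows. A uniform root-$n$ guarantee requires an additional assumption.

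### 6.2 Additive restrictions

Let $\mathcal S=[0,1]^p$, and let the $s_i$ be i.i.d. uniform. For an integer $\beta\ge1$, take

$$
H=\Big\{s\mapsto c+\sum_{j=1}^pf_j(s^j):\ c\in\mathbb R,\ f_j\in C^\beta[0,1],\ \max_{0\le k\le\beta}\|f_j^{(k)}\|_\infty\le1\Big\}.
$$

**Theorem 4 (Effective dimension).** *Suppose that $\gamma^Tp$ is not an integer, and let $r=\lceil\gamma^Tp\rceil$. There are constants $c,C>0$, not depending on $n$, such that with probability tending to one over the design,*

$$
c\,n^{-\beta/(2\beta+r)}\le R_\alpha\le C\,(\log n/n)^{\beta/(2\beta+r)}.
$$

In regression, additivity gives the one-dimensional exponent for every $p$ (Stone, 1985). Without overlap, that exponent is reached only when $\gamma^T$ falls to $1/p$. When $\gamma^T>1-1/p$, the exponent is that of estimating a general $p$-variate smooth function at a point.

The reason is that the dynamics can carry units toward a region where $p$ small bumps, one in each coordinate, add up. A unit is certain to reveal the discrepancy only if at least $r$ of its coordinates start inside the bumps.

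### 6.3 Partially linear contrasts

Consider an A/B test with states $(s,d)$, where $d\in\{0,1\}$. Each of the baseline states $s_1,\dots,s_{n/2}$ is assigned once to each arm, and $\psi(q)=(2/n)\sum_j\{q(s_j,1)-q(s_j,0)\}$. Let $F$ be a convex class of bounded functions of $s$ that is closed under adding constants. Compare

$$
H^{\rm sep}=\{q:\ q(\cdot,0),\,q(\cdot,1)\in F\},
\qquad
H^{\rm const}=\{f(s)+d\tau:\ f\in F,\ \tau\in\mathbb R\}.
$$

The second class imposes the most restrictive partially linear contrast that has an intercept. A subscript now records the duration.

**Theorem 5 (Contrast restrictions versus duration).** *For every $F$ and $\delta$,*

$$
\omega^{\rm sep}_{2T}(\delta)\le2\gamma^{-T}\,\omega^{\rm const}_T(\sqrt2\,\delta).
$$

*Consequently, under (C1) and for $\alpha\le1/4$, with $\chi$ evaluated at duration $T$,*

$$
R^{\rm sep}_{\alpha,2T}\le80\,\gamma^{-T}\sqrt{\chi\log(4n/\alpha)}\ R^{\rm const}_{\alpha,T}.
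$$

For a short experiment, whatever worst-case accuracy the contrast restriction delivers is available without it, up to a logarithmic factor, by following the same units for twice as long. This holds for every baseline class $F$.

## 7 Conclusion

When overlap is not assumed, the worth of a convex restriction on the $Q$-function is measured by the modulus (2). It records how far two candidates can disagree about the target while their difference stays, at the design points, near $\gamma^T$ times its own range. Anchored instruments attain this limit up to an unavoidable logarithm. Because the modulus does not involve the dynamics, it can be used to compare durations and enrollment plans in advance.

The characterization concerns the worst case over all dynamics. Credible information about transitions, such as a limit on how far a state can move in one period, may permit smaller errors. Several cases remain open: lower bounds on disconnected state spaces when $T\ge2$, multi-period data from a different policy, removal of $\chi$ for long experiments, and integer values of $\gamma^Tp$ in Theorem 4.

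## Appendix A. Proofs of the upper bounds

**Lemma S1 (Deterministic separation).** *For every data set and all $q,q'\in\widehat H$,*

$$
\psi(q-q')\le\max_{z\in\widehat Z}\omega_z\le\omega(\delta_\alpha).
$$

*Proof.* If $(h,e)\in K_z$, then $h(x_i)-e_i\in\rho I_{d_i}(h)$ for all $i$. Hence $D(h)\le\|e\|$, which gives $\omega_z\le\omega(\delta_\alpha)$.

If $E_z$ is nonempty, let $e_z$ be the least-norm element of its closure. By convexity, $\langle e_z,e-e_z\rangle\ge0$ for $e\in E_z$. Therefore

$$
\langle u_z,e\rangle\ge\|e_z\|\ge\delta_\alpha,\qquad e\in E_z. \tag{S1}
$$

Now put $h=q-q'$ and $e=\xi(q')-\xi(q)$, so that $h(x_i)-e_i=\rho Vh(S_{i,T})$. Let $z_d^-$ and $z_d^+$ minimize and maximize $Vh$ over the terminal states in arm $d$. Then $z\in\widehat Z$ and $(h,e)\in K_z$. Since $q,q'\in\widehat H$, we have $\langle u_z,e\rangle\le\frac89\delta_\alpha$. By (S1), $e\notin E_z$, and so $\psi(h)\le\omega_z$. ∎

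**Lemma S2 (Noise along anchored instruments).** *Let $z\mapsto u_z$ be any fixed measurable map into the unit ball of $\mathbb R^n$. Under (1), with probability at least $1-\alpha$,*

$$
\max_{z\in\widehat Z}|\langle u_z,\xi(q_P)\rangle|\le\tfrac49\delta_\alpha.
$$

*Proof.* Under either sampling scheme, $q_P(X_{i,t})=Vq_P(S_{i,t})$ for $1\le t<T$. Telescoping gives $\xi_i:=\xi_i(q_P)=\sum_{t<T}\gamma^t\Delta_{i,t}$. Iterating (1) gives $Ee^{\lambda\xi_i}\le e^{\lambda^2\sigma_T^2/2}$. Put $L=\log(4n/\alpha)$. Outside an event of probability at most $2ne^{-L}=\alpha/2$,

$$
\max_i|\xi_i|\le\sigma_T\sqrt{2L}. \tag{S2}
$$

Fix a tuple of $2m$ unit indices, two from each arm, with repetitions allowed. Let $J$ be the set of these indices and $z$ the anchor formed by their terminal states. On (S2), Cauchy–Schwarz gives

$$
\Big|\sum_{i\in J}u_{z,i}\xi_i\Big|\le\sqrt{2m}\,\sigma_T\sqrt{2L}=2\sigma_T\sqrt{mL}.
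$$

Condition on the trajectories of the units in $J$. Then $u_z$ is fixed, and the other $\xi_i$ remain independent with their original laws. Hence

$$
P\Big(\Big|\sum_{i\notin J}u_{z,i}\xi_i\Big|>2\sigma_T\sqrt{mL}\Big)\le2e^{-2mL}.
$$

Summing over at most $n^{2m}$ tuples gives probability at most $2(\alpha/4)^{2m}\le\alpha/4$. Outside the two exceptional events, every inner product is at most $4\sigma_T\sqrt{mL}=\frac49\delta_\alpha$ in absolute value. ∎

**Proof of Theorem 1(i) and the upper bound in (5).** Lemma S2 gives $q_P\in\widehat H$ with probability at least $1-\alpha$. Lemma S1 bounds the length of $\widehat C$. When $\omega(\delta_\alpha)$ is finite, take $\widehat\psi$ to be the midpoint of $\widehat C$, or zero if $\widehat C$ is empty. ∎

**Proof of (6).** The extra instrument adds at most $2e^{-2mL}\le\alpha/4$ to the failure probability in Lemma S2, which was at most $3\alpha/4$. With $h$ and $e$ as in Lemma S1, write $\psi(h)=\{\psi(h)-\langle w,e\rangle\}+\langle w,e\rangle$ and use $\langle w,e\rangle\le\delta_\alpha\|w\|$. ∎

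**Proof of Corollary 1.** Apply Lemma S2 at level $\alpha/M$ to each of the $M$ instrument maps. With probability at least $1-\alpha$, the function $q_P\in H_j$ satisfies all the inequalities. On this event $\widehat q$ exists, and it belongs to $H_j$ because the classes are nested. Apply Lemma S1 for $H_j$ to the pair $\widehat q,q_P$ in both orders. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Least favorable dynamics

**Lemma S3 (Deterministic paths).** *Assume (C1). For every $h\in H-H$ and $\varepsilon>0$, there is an arm-preserving successor map $f$ such that the trajectories generated by $S'=f(X)$ satisfy*

$$
\Big[\sum_i\sum_{t<T}\{h(X_{i,t})-\gamma Vh(S_{i,t+1})\}^2\Big]^{1/2}
\le\frac{\sigma\sqrt\chi}{\sigma_T}D(h)+3\varepsilon\sqrt{nT}.
$$

*Proof.* Work within one arm. Write $I=I_d(h)$ and $G=\sum_{t<T}\gamma^t$. For $v\in\mathbb R$, let $e(v)$ be $v$ minus its nearest point in $\rho I$. The function $e$ is 1-Lipschitz. Define

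$$
v_0=v,\qquad v_t-\gamma v_{t+1}=e(v)/G\quad(0\le t<T).
$$

Multiplying by $\gamma^t$ and summing gives $v-\rho v_T=e(v)$, so $v_T\in I$. The sequence is monotone, because $v_{t+1}-v_t=(v_t-v_{t-1})/\gamma$.

Let $v$ be the value of $h$ at a starting pair permitted by the sampling scheme. If $T\ge2$, then $v\in I$. Under either scheme it follows that $v_1,\dots,v_T\in I$.

Choose a finite $\varepsilon$-dense subset $\mathcal V$ of these starting values. By connectedness, $Vh(\mathcal S_d)$ is an interval with closure $I$. For $v\in\mathcal V$ and $1\le t\le T$, the open set $\{s\in\mathcal S_d:|Vh(s)-v_t|<\varepsilon\}$ is therefore nonempty. It is infinite because $\mathcal S_d$ has no isolated points. Choose a state $s_{v,t}$ from each such set, with all choices distinct from one another and from $s_1,\dots,s_n$.

Let $f$ send each pair with state $s_{v,t}$, for $1\le t<T$, to $s_{v,t+1}$. Let it send every other pair $x$ to $s_{v,1}$, where $v\in\mathcal V$ is nearest to $h(x)$.

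Along the path of unit $i$, each term $h(X_{i,t})-\gamma Vh(S_{i,t+1})$ is within $2\varepsilon$ of $e(v)/G$. It is therefore within $3\varepsilon$ of $e(h(x_i))/G$. The triangle inequality and the identity $\sqrt T/G=\sigma\sqrt\chi/\sigma_T$ complete the proof. ∎

**Proof of the lower bound in (5).** Fix $h=q_+-q_-$ with $q_\pm\in H$ and $D(h)\le\zeta_\alpha\sigma_T/\sqrt\chi$. We construct $P_\pm\in\mathcal P(H)$ with $Q$-functions $q_\pm$ and a common transition law. Given the states, the rewards will be Gaussian with a common covariance, and the standardized distance between their means will be less than $2\zeta_\alpha$.

This suffices. By the Neyman–Pearson lemma, the two error probabilities of any test then sum to more than $2\alpha$. An estimator with error at most $t<\psi(h)/2$, with probability $1-\alpha$ under both laws, would give a better test. So $R_\alpha\ge\psi(h)/2$, and we take the supremum over $h$.

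*Under (C1).* Take $f$ from Lemma S3. Let $S'=f(x)$ and

$$
Y\sim N\big(q_\pm(x)-\gamma Vq_\pm(f(x)),\ \sigma^2\big).
$$

Then (1) holds. The standardized distance is at most $\zeta_\alpha+3\varepsilon\sqrt{nT}/\sigma$, which is below $2\zeta_\alpha$ for small $\varepsilon$.

*Under (C2).* For each distinct $x_i$, choose a law $\nu_i$ on at most two states of its arm such that $e_i:=h(x_i)-\gamma\nu_i(Vh)$ satisfies

$$
|e_i|\le\operatorname{dist}\big(h(x_i),\gamma I_{d_i}(h)\big)+\varepsilon.
$$

Put $\bar q=(q_++q_-)/2$. At $x_i$, draw $S'\sim\nu_i$ and an independent $W\sim N(0,3\sigma^2/4)$, and set

$$
Y=\bar q(x_i)-\gamma V\bar q(S')\pm e_i/2+W.
$$

The Bellman residual of $q_\pm$ is $W\pm\gamma\{Vh(S')-\nu_i(Vh)\}/2$. The second term is centered and ranges over an interval of length at most $\sigma$, so (1) follows from Hoeffding's lemma. At every other pair $x=(s,a)$, set $S'=s$ and $Y=q_\pm(x)-\gamma Vq_\pm(s)$. The standardized distance is at most $(2/\sqrt3)(\zeta_\alpha+\varepsilon\sqrt n/\sigma)$, again below $2\zeta_\alpha$ for small $\varepsilon$. ∎

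**Proof of Proposition 1.** For linear $H$ and $\delta>0$, we have $\omega(\delta)=\delta\sup_h|\psi(h)|/D(h)$. For any $P$,

$$
\sum_{t<T}\gamma^tE_P\{\mathcal T_Ph(X_{i,t})\}=h(x_i)-\rho E_P\{Vh(S_{i,T})\},
$$

and the last expectation lies in $I_{d_i}(h)$. Cauchy–Schwarz gives

$$
D(h)^2\le(\sigma_T/\sigma)^2\sum_{i,t}E_P\{\mathcal T_Ph(X_{i,t})^2\},
$$

which is the upper bound. Lemma S3 with $\varepsilon\to0$ gives the lower bound. ∎

### B.2 Proof of Theorem 2

We use the inequality of Kearns and Saul (1998), a proof of which is given by Berend and Kontorovich (2013). If $U\sim\operatorname{Bernoulli}(\theta)$ with $0<\theta<1/2$, then for all real $t$,

$$
Ee^{t(U-\theta)}\le\exp\Big\{\frac{(1-2\theta)t^2}{4\log((1-\theta)/\theta)}\Big\}. \tag{S3}
$$

**The problem.** Take $\mathcal S=[1,n]$ with one action, $s_i=i$ and $\gamma=1-1/n$. Let $H$ contain the continuous functions that are affine between consecutive integers, and let $\psi(q)=n^{-1}\sum_iq(i)$. An integer at which $|h|$ is largest shows that $D(h)\ge(1-\gamma)\|h\|_\infty$. Thus $\omega(\sigma)\le n\sigma$. Small constants $h$ show that $\omega(\sigma)>0$.

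**The kernels.** Put $\theta=n^{-1/2}\le1/4$ and

$$
b=\sigma\sqrt{2\log(\sqrt n-1)}\ge\sigma\sqrt{(\log n)/2}.
$$

By (S3), $b'(U-\theta)$ satisfies the moment bound in (1) whenever $|b'|\le b$.

Under $P_0$, at integer $i$ draw $U\sim\operatorname{Bernoulli}(\theta)$ and pay $b(U-\theta)$. Stay at $i$ if $U=1$, and otherwise move to $i+1$, cyclically. The $Q$-function is zero. For $1\le j\le n$, the kernel $P_j$ is the same except that $U=1$ surely at state $j$.

With $\lambda=\gamma(1-\theta)/(1-\gamma\theta)$, define

$$
q_j(i)=\lambda^{(j-i)\bmod n}\ \frac{b(1-\theta)}{1-\gamma},
$$

and interpolate linearly. Each noninteger state $s$ is absorbing, with reward $(1-\gamma)q_j(s)$ under $P_j$ and zero under $P_0$.

Under $P_j$, the residual of $q_j$ vanishes at $j$ and at noninteger states. At an integer $i\ne j$, the identity $q_j(i)=\lambda q_j(i+1)$ shows that the residual equals

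$$
(U-\theta)\{b-\gamma(1-\lambda)q_j(i+1)\}.
$$

Since $1-\lambda=(1-\gamma)/(1-\gamma\theta)$, the factor in braces lies in $[0,b]$. So all these kernels belong to $\mathcal P(H)$.

**Separation.** We have $\lambda^n\ge(1-4/(3n))^n\ge1/5$. Hence $\psi(q_j)\ge3nb/20$ for every $j\ge1$.

**Indistinguishability.** The data are equivalent to $U_1,\dots,U_n$. The uniform mixture of the data laws under $P_1,\dots,P_n$ has likelihood ratio $\sum_iU_i/(n\theta)$ with respect to the data law under $P_0$. This ratio has variance at most $n^{-1/2}$, so the total variation distance is at most $\frac12n^{-1/4}\le\frac14$. The two errors of any test therefore sum to at least $3/4>2\alpha$. It follows that

$$
R_\alpha\ge\tfrac3{40}nb\ge\tfrac1{20}\,n\sigma\sqrt{\log n}\ge\tfrac1{20}\sqrt{\log n}\ \omega(\sigma).\qquad∎
$$

## Appendix C. Proofs for Section 6

Throughout, $\delta_0=\zeta_\alpha\sigma_T/\sqrt\chi$.

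### C.1 Proof of Theorem 3

Let $\mu$ be the law of the $s_i$, and fix an integer $k\ge1$. We first find $g$ in the span of $H-H$ with

$$
\sup g=1,\qquad \mu(g^2)\le1/k.
$$

This is the standard argument for Grothendieck's (1954) theorem on bounded subspaces of $L^2$. Take a $k$-dimensional subspace. If it contains a nonzero $g$ with $\mu(g^2)=0$, use that function. Otherwise choose an $L^2(\mu)$-orthonormal basis $\phi_1,\dots,\phi_k$ and a state $s$ with $K:=\sum_j\phi_j(s)^2\ge k$. Then $g=\sum_j\phi_j(s)\phi_j$ has $\|g\|_\infty\ge K$ and $\mu(g^2)=K$. In either case, divide by $\|g\|_\infty$ and change the sign if necessary.

Put $h=g+\rho/(1-\rho)$. Then $h(s_i)-\rho\sup h=g(s_i)$. By the strong law, almost surely for all large $n$,

$$
D(h)^2\le\sum_ig(s_i)^2\le\frac{2n}k,\qquad \psi(h)\ge\frac\rho{1-\rho}-\sqrt{\frac2k}.
$$

The function $h$ lies in the span of the symmetric convex set $H-H$. Hence $\delta_0\sqrt{k/(2n)}\,h\in H-H$ for large $n$. Theorem 1 gives

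$$
\liminf_n\sqrt n\,R_\alpha\ge\frac{\delta_0}2\Big(\sqrt{\frac k2}\,\frac\rho{1-\rho}-1\Big)\quad\text{almost surely}.
$$

Let $k\to\infty$. ∎

### C.2 Proof of Theorem 4

Condition (C1) holds, so it suffices to bound the modulus. Note that $r-1<\rho p<r\le p$.

**Lower bound.** Let $\varphi$ be a smooth function supported in $[0,1]$, with range $[0,1]$. Put $w=c_1n^{-1/(2\beta+r)}$ and $a=c_2w^\beta$. Choose $c_2$ so that $a\varphi(\cdot/w)$ satisfies the derivative bounds whenever $w\le1$. Define

$$
h(s)=\tau+a\sum_{j=1}^p\varphi(s^j/w),\qquad \tau=\frac{\rho p-r+1}{1-\rho}\,a>0.
$$

Then $h\in H-H$, its range is $I=[\tau,\tau+pa]$, and $\psi(h)\ge\tau$.

If at most $r-1$ coordinates of $s$ lie in $[0,w]$, then

$$
\rho\tau\le h(s)\le\tau+(r-1)a=\rho(\tau+pa),
$$

so $h(s)\in\rho I$. The remaining states have total volume at most $2^pw^r$, and at each of them $\operatorname{dist}(h(s),\rho I)\le pa$. Since $nw^r\to\infty$, with probability tending to one they contain at most $2^{p+1}nw^r$ design points. On that event,

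$$
D(h)^2\le2^{p+1}p^2c_2^2\,c_1^{2\beta+r}\le\delta_0^2
$$

for a small enough constant $c_1$. Thus $R_\alpha\ge\tau/2$, which has the stated order.

**Upper bound.** Put $w=K(\log n/n)^{1/(2\beta+r)}$ and $A=w^\beta$, with a constant $K$ to be chosen. We show that, with probability tending to one,

$$
h\in H-H,\quad\operatorname{osc}h=A\quad\Longrightarrow\quad D(h)>\delta_\alpha. \tag{S4}
$$

*Step 1: (S4) suffices.* Suppose $h\in H-H$ and $D(h)\le\delta_\alpha$. By scaling, (S4) forces $\operatorname{osc}h<A$. Some unit has $|h(s_i)-\rho v|\le\delta_\alpha/\sqrt n$ for a value $v$ in the range of $h$. Hence $(1-\rho)|v|\le A+\delta_\alpha/\sqrt n$. Because $\delta_\alpha=O(\sqrt{\log n})$, we obtain $\psi(h)\le|v|+A=O(A)$.

*Step 2: normalization.* For $h$ as in (S4), write

$$
g=(h-\min h)/A=\sum_jg_j(s^j),\qquad \min g_j=0,\qquad \sum_j\max g_j=1.
$$

Then $\|g_j^{(\beta)}\|_\infty\le2w^{-\beta}$. The Landau–Kolmogorov inequality on $[0,1]$ states that, for $0<w\le1$,

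$$
\|f'\|_\infty\le C_\beta\big(w^{-1}\|f\|_\infty+w^{\beta-1}\|f^{(\beta)}\|_\infty\big).
$$

So each $g_j$ is $(C_1/w)$-Lipschitz, with $C_1=3C_\beta$. Moreover,

$$
D(h)^2=A^2\sum_i\operatorname{dist}(g(s_i),J)^2
$$

for an interval $J$ of length $\rho$. If $J\not\subset[-2,3]$, then $D(h)\ge A\sqrt n>\delta_\alpha$ for large $n$. We may therefore assume $J\subset[-2,3]$.

*Step 3: a volume bound.* Put $\eta=(r/p-\rho)/8>0$ and $\ell=\eta w/(C_1r)$. Select the $r$ coordinates with the largest values of $\max g_j$. These values sum to at least $r/p$.

In each selected coordinate, take an interval of length $\ell$ containing a maximizer of $g_j$, and another containing a minimizer. Their products are boxes $B^+,B^-\subset[0,1]^r$ of volume $\ell^r$.

Fix the other coordinates. Every value of $g$ on $B^+$ exceeds every value on $B^-$ by at least $r/p-2\eta=\rho+6\eta$. Therefore $\operatorname{dist}(g,J)\ge3\eta$ throughout at least one of the two boxes. Integrating over the other coordinates gives, for every interval $J$ of length $\rho$,

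$$
\operatorname{vol}\{s:\operatorname{dist}(g(s),J)\ge3\eta\}\ge\ell^r. \tag{S5}
$$

*Step 4: uniformity.* By the Lipschitz bound, the normalized functions have an $\eta/2$-net in supremum norm, chosen among themselves, of size at most $e^{C_2/w}$. Combine it with an $\eta/2$-grid for the position of $J$.

By (S5) and the Chernoff bound, each pair in this net has at least $n\ell^r/2$ design points at distance at least $3\eta$, except with probability at most $e^{-n\ell^r/8}$. Since $nw^r=K^{2\beta+r}w^{-2\beta}\log n$ grows faster than $1/w$, this holds for all pairs with probability tending to one.

Passing from a net pair to an arbitrary $(g,J)$ changes each distance by at most $\eta$. Hence

$$
D(h)^2\ge2\eta^2A^2n\ell^r=c_3K^{2\beta+r}\log n,
$$

where $c_3>0$ does not depend on $K$ or $n$. For large $K$ this exceeds $\delta_\alpha^2$, which proves (S4). ∎

### C.3 Proof of Theorem 5

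Keep $\rho=\gamma^T$, so that duration $2T$ corresponds to $\rho^2$. Let $h$ be feasible for $\omega^{\rm sep}_{2T}(\delta)$, and let $g\in F-F$ be whichever of $h(\cdot,0)$ and $h(\cdot,1)$ has the larger supremum norm. After a change of sign if necessary, $I:=[\inf g,\sup g]=[l,M]$ with $M=\|g\|_\infty$. Then

$$
\psi(h)\le2M,\qquad\sum_j\operatorname{dist}(g(s_j),\rho^2I)^2\le\delta^2.
$$

We claim that, for every $v\in I$,

$$
\operatorname{dist}(v,\rho I)\le\operatorname{dist}(v,\rho^2I),
\qquad
\operatorname{dist}\big(v+\rho M,\ \rho(I+\rho M)\big)\le\operatorname{dist}(v,\rho^2I). \tag{S6}
$$

For the first inequality, if $v>\rho M$, use $\rho^2M\le\rho M$. If $v<\rho l$, then $l\le v$ forces $l<0$, and so $\rho^2l\ge\rho l$. In the remaining case the left side is zero.

For the second inequality, every $y\in I$ satisfies

$$
\rho^2y+\rho M=\rho\big[\{\rho y+(1-\rho)M\}+\rho M\big]\in\rho(I+\rho M).
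$$

Now define $\tilde h(s,d)=g(s)+d\rho M$, which belongs to $H^{\rm const}-H^{\rm const}$. By (S6), $D(\tilde h)^2\le2\delta^2$ at duration $T$. Also $\psi(\tilde h)=\rho M\ge\rho\psi(h)/2$. This proves the inequality between the moduli.

Finally, put $L=\log(4n/\alpha)$ and note that $\sigma_{2T}\le\sqrt2\,\sigma_T$. Theorem 1 with $m=2$, together with (3), gives

$$
R^{\rm sep}_{\alpha,2T}
\le\tfrac12\,\omega^{\rm sep}_{2T}\big(18\sigma_T\sqrt L\big)
\le\rho^{-1}\omega_T^{\rm const}\big(18\sigma_T\sqrt{2L}\big)
\le\frac{36\sqrt{2\chi L}}{\rho\,\zeta_\alpha}\,R^{\rm const}_{\alpha,T}.
$$

For $\alpha\le1/4$ we have $\zeta_\alpha>0.67$, so $36\sqrt2/\zeta_\alpha<80$. ∎
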